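# An Exact Passivity Condition for Momentum-Based Methods Whose Gradient Is Sector-Bounded Relative to a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies first-order methods on functions whose gradient lies in the sector $[0,L]$ relative to the gradient of a nonnegative potential with curvature between $-\nu$ and $1$. The usual sector bound corresponds to one quadratic potential. For every linear time-invariant method with one integrator and otherwise stable dynamics, a feedthrough $D_\nu$ is defined by a frequency-domain inequality. The gradients are shown to be square summable if $D_\nu<1/L$, and a cycle is constructed if $D_\nu>1/L$. For momentum-based methods, the hyperparameter condition of Moalemi and Forbes remains valid for every convex potential. It remains valid for every potential exactly when the look-ahead $\gamma$ and the momentum $\beta$ satisfy $\gamma\le\beta/(1-\beta)$. Otherwise, the stepsize threshold decays like $1/\nu$, with an explicit constant.

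## I. Introduction

Consider minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by the recursion
$$
x^{k+1}=x^k+\beta(x^k-x^{k-1})-\alpha\nabla f(y^k),\qquad y^k=x^k+\gamma(x^k-x^{k-1}),\tag{1}
$$
where $\alpha>0$, $0\le\beta<1$, and $\gamma\ge0$. Special cases are gradient descent (GD, $\beta=\gamma=0$), the heavy-ball method (HB, $\gamma=0$), and Nesterov's method (NAG, $\gamma=\beta$). The class $\mathcal F_{0,L}$ consists of the functions with a minimizer $x^*$ such that
$$
\langle x-x^*,\nabla f(x)\rangle\ge|\nabla f(x)|^2/L\quad\text{for all }x.\tag{2}
$$
Moalemi and Forbes [1, Theorem 2] prove that the gradients along (1) vanish for $f\in\mathcal F_{0,L}$, even with a square-summable disturbance of the query points, provided $D<1/L$, where
$$
D=\begin{cases}\dfrac{\alpha(2\gamma+1)}{2(1+\beta)},&\beta\le\dfrac{\gamma}{1+\gamma},\\[2ex]\dfrac{\alpha}{(1-\beta)^2}-\dfrac{\alpha(2\gamma+1)}{2(1-\beta)},&\beta>\dfrac{\gamma}{1+\gamma}.\end{cases}\tag{3}
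$$

Like the earlier sector analyses in [2]–[4], this result uses one fixed reference point. That is restrictive, since (2) forces $f$ to be nondecreasing along every ray from $x^*$. For GD, the reference point may be the nearest minimizer [5], [6]. More generally, $x-x^*$ may be replaced by the gradient of an auxiliary function, as in the pseudogradient condition of Polyak and Tsypkin [7]. With momentum, the motion of the reference point is an obstacle. Accelerated rates under a stronger aiming condition are obtained in [8], where the discrete-time result requires an affine projection onto the minimizers. That requirement is relaxed in [9] for a randomized method. The recent exact criteria in [10], [11] concern smooth strongly convex objectives.

This paper replaces (2) by a pseudogradient condition and determines the exact stability threshold on the resulting classes. The main theorem contains [1, Theorem 2], allows summable gradient errors, and applies to linear methods of any order. Sufficiency uses the O'Shea–Zames–Falb multipliers [12], [13]. Necessity adapts duality and lifting to higher dimension, which are used in [14] for a stable plant with a slope-restricted nonlinearity, together with symmetrization of cycles [15] and local modification of the objective [6]. Here the plant has a pole on the unit circle, and that pole supplies the compactness needed in the proof.

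Section II gives the preliminaries and Section III the main results. Section IV discusses particular methods, Section V presents an explicit cycle, and Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $q(x)=|x|^2/2$. For sequences, $\langle u,v\rangle_T=\sum_{0\le k<T}\langle u^k,v^k\rangle$ and $\|v\|_T^2=\langle v,v\rangle_T$. The summable and square-summable sequences form $\ell_1$ and $\ell_2$. The unit circle without the point $1$ is $\mathbb T'$, and $\int$ denotes the mean over it. A summable sequence has the transform $\hat v(z)=\sum_kv^kz^{-k}$. The letter $C$ denotes constants that may change from line to line.

### B. Control Interpretation

A *linear method* is a system
$$
\zeta^{k+1}=\zeta^k-hv^k,\qquad\xi^{k+1}=A_0\xi^k-B_0v^k,\qquad y^k=\zeta^k+C_0\xi^k,\tag{4}
$$
acting identically on each coordinate of $\mathbb R^n$. Here $h>0$, the real matrix $A_0$ has spectral radius less than one, and $(A_0,B_0)$ is controllable. The scalar transfer function from $-v$ to $y$ is
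$$
G(z)=\frac h{z-1}+C_0(zI-A_0)^{-1}B_0.
$$
Since $\operatorname{Re}\frac1{z-1}=-\frac12$ on $\mathbb T'$, the function $\operatorname{Re}G$ is bounded there. With disturbances $r_1$ and $r_2$, the loop is closed by
$$
g^k=\nabla f(y^k+r_2^k),\qquad v^k=g^k-r_1^k.\tag{5}
$$

For (1), define
$$
h=\frac\alpha{1-\beta},\qquad\delta=\gamma-\frac\beta{1-\beta},\qquad\rho=\frac\gamma{1+\gamma},\qquad a=\alpha(1+\gamma).
$$
Take $\xi^k=x^k-x^{k-1}$ and, as in [16], $\zeta^k=x^k+\frac\beta{1-\beta}\xi^k$. Then (1) has the form (4) with $(A_0,B_0,C_0)=(\beta,\alpha,\delta)$, and
$$
G(z)=\frac h{z-1}+\frac{\alpha\delta}{z-\beta}=\frac{a(z-\rho)}{(z-1)(z-\beta)}.\tag{6}
$$
The iterates would come to rest at $\zeta^k$ if no further gradients were applied. Thus $\delta>0$, or equivalently $\beta<\rho$, means that the query point lies beyond this resting point.

### C. Sector Bounds Relative to a Potential

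**Definition 1.** Let $\nu\in[0,\infty]$. A *$\nu$-potential* is a function $\phi:\mathbb R^n\to[0,\infty)$ such that $\psi=q-\phi$ is convex and, if $\nu<\infty$, $\phi+\nu q$ is convex. Write $\partial\phi(x)=x-\partial\psi(x)$. A continuously differentiable $f$, in any dimension, belongs to $\mathcal P_{\nu,L}$ if there is a $\nu$-potential $\phi$ such that, for every $x$,
$$
\langle u,\nabla f(x)\rangle\ge|\nabla f(x)|^2/L\quad\text{for some }u\in\partial\phi(x).\tag{7}
$$

The method does not need to know $\phi$. The classes increase with $\nu$.

**Example 1.**

1. The choice $\phi(x)=q(x-x^*)$ gives $\mathcal F_{0,L}\subset\mathcal P_{0,L}$.
2. For any nonempty closed set $X$, the function $\phi=\frac12\operatorname{dist}(\cdot,X)^2$ is an $\infty$-potential, because $\psi(x)=\max_{p\in X}(\langle p,x\rangle-q(p))$. Moreover, $x-p\in\partial\phi(x)$ whenever $p\in X$ is nearest to $x$. Hence (7) covers (2) with $x^*$ replaced by a nearest minimizer. If $X$ is convex, $\phi$ is a $0$-potential.
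3. If $f$ is bounded below and $\nabla f$ is $L$-Lipschitz, then $f\in\mathcal P_{1,L}$, with $\phi=(f-\inf f)/L$.

Set $\sigma=1/(1+\nu)\in[0,1]$. For $w\in\partial\psi(y)$ and $w'\in\partial\psi(y')$,
$$
\psi(y')\ge\psi(y)+\langle w,y'-y\rangle+\frac\sigma2|w'-w|^2.\tag{8}
$$
For $\nu=\infty$, this is convexity. For $\nu<\infty$, both $\psi$ and $(1+\nu)q-\psi$ are convex, which implies that $\psi$ has a $(1+\nu)$-Lipschitz gradient and satisfies (8) [17, Theorem 18.15].

In particular, $\phi(y')\le\phi(y)+\langle u,y'-y\rangle+q(y'-y)$ for $u\in\partial\phi(y)$. Taking $y'=y-u$ gives the first inequality below, and substituting it back gives the second:
$$
|u|\le\sqrt{2\phi(y)},\qquad\sqrt{2\phi(y')}\le\sqrt{2\phi(y)}+|y'-y|.\tag{9}
$$

## III. Analysis

### A. Loop Transformation

As in [1], a feedthrough $d$ is added to the controller. The difference is that the potential is also placed inside the controller, which now maps $-v$ to $u-dv$, where $u^k\in\partial\phi(y^k)$. In the undisturbed loop, (7) gives
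$$
\langle u-dg,g\rangle_T\ge(1/L-d)\|g\|_T^2,
$$
so the feedback path is output strictly passive for $d<1/L$. The task is to find the smallest $d$ that makes the nonlinear controller passive for all $\nu$-potentials.

Let $\mathcal M$ be the cone of multipliers
$$
M(z)=\sum_{j\in\mathbb Z\setminus\{0\}}m_j(1-z^j),\qquad m_j\ge0,\qquad\sum_jj^2m_j<\infty.
$$
On the unit circle, $\operatorname{Re}M\ge0$, and $\mathcal M$ is closed under complex conjugation.

**Definition 2.** The feedthrough $D_\nu$ is the infimum of all $d$ for which some $M\in\mathcal M$ satisfies
$$
d+\operatorname{Re}G\ge0,\qquad|1+MG|^2\le4\sigma\,(d+\operatorname{Re}G)\operatorname{Re}M\qquad\text{on }\mathbb T'.\tag{10}
$$
If there is no such $d$, then $D_\nu=\infty$.

At each $z$, condition (10) is equivalent to
$$
(d+\operatorname{Re}G)|v|^2+\operatorname{Re}\big[\bar w(1+MG)v\big]+\sigma\operatorname{Re}M\,|w|^2\ge0\quad\text{for all }v,w\in\mathbb C.\tag{11}
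$$
Thus $D_\nu$ is the value of a convex program. Averaging the first inequality in (10) gives $D_\nu\ge h/2$.

### B. Passivity of the Modified Controller

The following two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $\phi$ be a $\nu$-potential and let $D_\nu<\infty$. For each initial state of (4), there is a constant $\mu$ such that*
$$
\langle v,u\rangle_T+\phi(\zeta^T)/h\le\mu+D_\nu\|v\|_T^2\tag{12}
$$
*for all inputs $v$, all choices $u^k\in\partial\phi(y^k)$, and all $T\ge0$. If $\xi^0=0$, one may take $\mu=\phi(\zeta^0)/h$.*

**Lemma 2.** *Consider (1), with $D$ given by (3).*

*i) If $\delta\le0$, then $D_\nu=D$ for all $\nu\in[0,\infty]$.*

*ii) If $\delta>0$, let $\eta=\delta^2/2$ for $\delta\le1$ and $\eta=\delta-1/2$ for $\delta>1$. Then*
$$
\max\{D,\ \nu h\eta\}\le D_\nu\le D+\nu h\eta.\tag{13}
$$
*In particular, $D_0=D$ and $D_\infty=\infty$.*

### C. Main Stability Result

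**Theorem 1.** *Consider any linear method (4) in the loop (5), with $\nu\in[0,\infty]$ and $L>0$.*

*i) Suppose $D_\nu<1/L$ and $f\in\mathcal P_{\nu,L}$ with potential $\phi$. Let $r_1\in\ell_1$ and $r_2\in\ell_2$, with $r_2=0$ if $\nu=\infty$. Then, from every initial state, $g\in\ell_2$ and $\phi(\zeta^k)$ is bounded. In particular, $g^k\to0$. If $r_1=r_2=0$ and $\xi^0=0$, then*
$$
\sum_{k\ge0}|\nabla f(y^k)|^2\le\frac{\phi(y^0)}{h(1/L-D_\nu)}.\tag{14}
$$

*ii) Suppose $D_\nu>1/L$. Then there are a coercive $f\in\mathcal P_{\nu,L}$ with Lipschitz gradient and a nonempty open set of initial states from which, without disturbances, $g^k$ is periodic and never zero.*

*Proof.* Part ii) is proved in Appendix C. For part i), let $\varepsilon=1/L-D_\nu$. If $\nu=\infty$, choose $u^k\in\partial\phi(y^k)$ as in (7). Otherwise, let $u^k=\nabla\phi(y^k)$, apply (7) at $y^k+r_2^k$, and use that $\nabla\phi$ is Lipschitz. In both cases,
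$$
\langle u^k,g^k\rangle\ge|g^k|^2/L-C|r_2^k||g^k|.
$$
Substituting $v=g-r_1$ into (12) and using the Cauchy–Schwarz inequality gives
$$
\phi(\zeta^T)/h+\varepsilon\|g\|_T^2\le C\Big(1+\|g\|_T+\max_{k\le T}|u^k|\Big),\tag{15}
$$
with $C$ independent of $T$.

Let $W_T=\|g\|_T^2+\max_{k\le T}\phi(\zeta^k)$. Stability of $A_0$ gives $|\xi^k|\le C(1+\|g\|_T)$ for $k\le T$. By (9), $|u^k|\le\sqrt{2\phi(\zeta^k)}+|C_0\xi^k|$. Applying (15) at all times up to $T$ therefore yields $W_T\le C(1+\sqrt{W_T})$, so $W_T$ is bounded. Without disturbances, (7) and (12) give $\varepsilon\|g\|_T^2\le\mu$, which proves (14). ∎

Combining Theorem 1 with Lemma 2 gives the explicit result for (1).

**Corollary 1.** *Consider (1), with $D$ given by (3).*

*i) For all $\beta$ and $\gamma$, the conclusion of Theorem 1 i) holds on $\mathcal P_{0,L}$ if $D<1/L$ and fails if $D>1/L$.*

*ii) If $\gamma\le\beta/(1-\beta)$, the same is true on $\mathcal P_{\nu,L}$ for every $\nu\in[0,\infty]$.*

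*iii) If $\gamma>\beta/(1-\beta)$, the stepsize threshold on $\mathcal P_{\nu,L}$ is asymptotic to $(1-\beta)/(L\eta\nu)$ as $\nu\to\infty$. No positive stepsize guarantees vanishing gradients on $\mathcal P_{\infty,L}$.*

Since $\mathcal F_{0,L}\subset\mathcal P_{0,L}$, part i) contains [1, Theorem 2].

**Corollary 2.** *Consider (1) under the assumptions of Theorem 1 i), with $\phi$ coercive. Then $x^k$ is bounded and all its cluster points are stationary. If $f$ has only one stationary point, $x^k$ converges to it.*

*Proof.* Coercivity makes $\zeta^k$ bounded. Since $v^k\to0$, also $\xi^k\to0$. Hence both $x^k$ and $y^k+r_2^k$ differ from $\zeta^k$ by vanishing terms. The claims follow from $g^k\to0$ and continuity of $\nabla f$. ∎

Thus the lower bound on the gradient at infinity required in [1, Corollary 1] can be dropped.

## IV. Discussion

GD, HB, and NAG all have $\delta\le0$. Their respective conditions from [1],
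$$
\alpha L<2,\qquad\alpha L<\frac{2(1-\beta)^2}{1+\beta},\qquad\alpha L<\frac{2(1-\beta)^2}{2\beta^2-\beta+1},
$$
therefore hold on all of $\mathcal P_{\infty,L}$, where the thresholds cannot be raised. For GD, sufficiency is the classical pseudogradient argument [7]. The minimizers may form a curved, singular, or disconnected set, and $\nabla f$ need not be Lipschitz. Smaller classes, such as the $L$-smooth functions, can allow larger stepsizes.

The extension is strict already for $\nu=0$ and a unique stationary point. Take $\phi(x)=\frac12(x_1^2+x_2^2/4)$. By Lemma 3 in Appendix C, the function $L\phi/2$ can be modified so that its gradient at $x=(1,4)$ is $\frac L{10}(2,-1)$. The result lies in $\mathcal P_{0,L}$ and is stationary only at the origin. However, $\langle x,\nabla f(x)\rangle=-L/5$, so it lies in no $\mathcal F_{0,L'}$.

For $\nu=\infty$, condition (10) forces $MG=-1$. A linear method therefore has vanishing gradients on $\mathcal P_{\infty,L}$ for some $L>0$ if and only if $-1/G\in\mathcal M$. In that case $D_\infty=\sup(-\operatorname{Re}G)$. For example, GD with a one-step delay has
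$$
-1/G=\big[(1-z^2)-(1-z)\big]/\alpha\notin\mathcal M,
$$
so it can cycle for every stepsize.

## V. Numerical Example

The failure in Corollary 1 iii) occurs in $\mathbb R^3$, with the sector bound taken at the nearest minimizer and with no other stationary points. Let $X$ be the union of the coordinate axes, let $\phi=\frac12\operatorname{dist}(\cdot,X)^2$, and let
$$
f_0(x)=\frac L{128}\Big(|x|^2-\frac{x_1^4+x_2^4+x_3^4}{|x|^2}\Big),\qquad f_0(0)=0.
$$
This function is nonnegative and vanishes exactly on $X$. Its gradient is Lipschitz by homogeneity.

With $t_i=x_i^2/|x|^2$, the partial derivatives are $\frac L{64}\kappa_ix_i$, where
$$
\kappa_i=(1-t_i)^2+\sum_{j\ne i}t_j^2\le2(1-t_i)^2.
$$
Let $l$ maximize $t_l$, and let $u\in\partial\phi(x)$ be $x$ with its $l$th entry set to zero. Then $\kappa_i\in[1/4,2]$ for $i\ne l$, and $\kappa_l|x_l|\le2|u|^4/|x|^3\le2|u|$. Hence
$$
\langle u,\nabla f_0\rangle\ge\frac L{256}|u|^2,\qquad\frac{|\nabla f_0|^2}L\le\frac L{512}|u|^2,
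$$
so (7) holds strictly outside $X$.

Suppose $\delta>0$, and set $\tau=(\rho-\beta)(1-\rho)/2>0$. For small $\epsilon>0$, let $y^0=(1,\,1-\epsilon,\,1-\tau\epsilon)$, and let $y^k$ be its $k$-fold cyclic right shift. These are the query points of the periodic iterates $x^k=(1-\rho)\sum_{j\ge0}\rho^jy^{k-j}$. By (1), the gradients $v^k$ that generate these iterates satisfy
$$
-av^k=y^{k+1}-y^k+(\rho-\beta)(y^k-x^{k-1}).
$$
Thus $v^0=O(\epsilon)$ and its entries sum to zero. Its first entry satisfies
$$
-av^0_1\ge-\tau\epsilon+(\rho-\beta)(1-\rho)\epsilon=\tau\epsilon.
$$
Since $\nabla\phi(y^0)=(0,1,1)+O(\epsilon)$,
$$
\langle\nabla\phi(y^0),v^0\rangle\ge\tau\epsilon/a-O(\epsilon^2)>|v^0|^2/L
$$
for small $\epsilon$. The same holds at the other two points by symmetry. Lemma 3 now gives an $f$ satisfying (7) on which (1) has a three-cycle. Its minimizers and its stationary points both form the set $X$.

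An instance that can be checked by hand has $L=1$ and $(\alpha,\beta,\gamma)=(0.26,0,1)$, so that $D=0.39$. Let $x^k$ be the cyclic right shifts of $x^0=(1,\,0.97,\,1.01)$. Then
$$
y^0=(1.03,\,0.93,\,1.02),\qquad v^0=\tfrac1{26}(-1,-3,4),\qquad\langle\nabla\phi(y^0),v^0\rangle=\tfrac{1.29}{26}>\tfrac1{26}=|v^0|^2.
$$
The method cycles on the resulting function although $D<1/L$. Raising $\beta$ to $1/2$ gives $\delta=0$ and $D=0.26$, and the gradients then vanish from every initialization.

## VI. Closing Remarks

Placing the potential inside the controller extends the passivity analysis of [1] beyond a fixed reference point, and the resulting condition is exact for every method of the form (4). For momentum-based methods, the two cases in (3) behave differently. One is unaffected by negative curvature of the potential, while the other tolerates only a bounded amount at any given stepsize.

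The equality case $D_\nu=1/L$ is not decided here, and no general bound is given on the dimension in Theorem 1 ii). For $\delta>0$ and $0<\nu<\infty$, the exact threshold is given by the convex program (10), while the closed-form bounds (13) determine it within a factor of two.

## Appendix

### A. Proof of Lemma 1

Let $(d,M)$ satisfy (10). As $z\to1$, $\operatorname{Re}M\to0$ and $MG\to-h\sum_jjm_j$. Therefore
$$
\sum_jjm_j=1/h.\tag{16}
$$

First consider a trajectory indexed by $\mathbb Z$, with $v$ finitely supported and $\xi^k=0$ in the distant past. Then $y^k$ equals a constant $y^-$ in the distant past and converges geometrically to $y^+=y^--h\sum_kv^k$. It will be shown that
$$
\sum_k\langle v^k,u^k\rangle\le\frac{\phi(y^-)-\phi(y^+)}h+d\sum_k|v^k|^2.\tag{17}
$$
Expanding $q(\zeta^k-hv^k)$ and applying Parseval's identity to the stable part of (4) gives
$$
\sum_k\langle v^k,y^k\rangle=\frac{q(y^-)-q(y^+)}h-\int\operatorname{Re}G\,|\hat v|^2.\tag{18}
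$$

The sequence $w^k=y^k-u^k\in\partial\psi(y^k)$ is bounded. Define
$$
b^k=v^k-\sum_jm_j(y^k-y^{k+j}).
$$
Since $\sum_k(1+|k|)|y^k-y^{k+j}|\le Cj^2$, it follows that $\sum_k(1+|k|)|b^k|<\infty$. Moreover, $\hat b=(1+MG)\hat v$ on $\mathbb T'$, and $\sum_kb^k=0$ by (16).

Apply (8) to $(y^k,y^{k+j})$, multiply by $m_j$, and sum over $k$ and $j$. The sums converge absolutely, and $\sum_k[\psi(y^k)-\psi(y^{k+j})]=j[\psi(y^-)-\psi(y^+)]$. By (16),
$$
\sum_k\langle v^k,w^k\rangle\ge\frac{\psi(y^-)-\psi(y^+)}h+\sum_k\langle w^k,b^k\rangle+\frac\sigma2\sum_{j,k}m_j|w^{k+j}-w^k|^2.\tag{19}
$$

If $\sigma=0$, then (10) gives $b=0$. Subtracting (19) from (18) proves (17).

If $\sigma>0$, then $\nabla\psi$ is Lipschitz, so $e^k=w^{k+1}-w^k$ is summable. Define $\hat w=\hat e/(z-1)$ on $\mathbb T'$. The partial sums $B^k=\sum_{i\le k}b^i$ are summable, because $b$ has zero sum and a finite first moment. Summation by parts gives $\sum_k\langle w^k,b^k\rangle=-\sum_k\langle e^k,B^k\rangle$. By Parseval's identity, the last two terms of (19) therefore add up to
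$$
\int\Big(\operatorname{Re}\big[\hat w^*(1+MG)\hat v\big]+\sigma\operatorname{Re}M\,|\hat w|^2\Big).
$$
Subtracting (19) from (18) and applying (11) to each coordinate proves (17). Taking the infimum over $d$ gives (17) with $d=D_\nu$.

Now take any initial state, input, and $T$. Replace $v^k$ by zero for $k\ge T$, so that $y^+=\zeta^T$. By controllability, finitely many inputs at negative times steer $\xi$ from $0$ to $\xi^0$. Extend $\zeta$ backward accordingly, and fix any $u^k\in\partial\phi(y^k)$ at these times. Then (17) is (12) with
$$
\mu=\phi(y^-)/h+\sum_{k<0}\big(D_\nu|v^k|^2-\langle v^k,u^k\rangle\big).
$$
If $\xi^0=0$, no earlier inputs are needed. ∎

### B. Proof of Lemma 2

On the unit circle, $\operatorname{Re}\frac1{z-\beta}$ ranges over $[-\frac1{1+\beta},\frac1{1-\beta}]$. By (6),
$$
\sup_{\mathbb T'}(-\operatorname{Re}G)=\frac h2+\max\Big\{\frac{\alpha\delta}{1+\beta},\,-h\delta\Big\}=D.
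$$
Hence $D_\nu\ge D$. For $0\le t<1$, define
$$
E_t(z)=\frac{z-1}{z-t}=\sum_{j\ge1}(1-t)t^{j-1}(1-z^{-j})\in\mathcal M.
$$
On the unit circle, $\operatorname{Re}E_t=\frac{1+t}2|E_t|^2\ge\frac{|z-1|^2}{2(1+t)}$.

**Case 1: $\delta\le0$.** Here $\beta\ge\rho$, so
$$
M=-1/G=\big[(1-z)+(\beta-\rho)E_\rho\big]/a\in\mathcal M.
$$
This multiplier satisfies (10) with $d=D$ for every $\sigma$.

**Case 2: $\delta>0$.** Since $D_\nu$ is nondecreasing in $\nu$, it suffices to treat $\nu<\infty$.

*Upper bound.* Because $\rho>\beta$, a multiplier $M_0\in\mathcal M$ is defined by
$$
\overline{M_0}=\frac1{zG}=\frac1a\Big[\frac\beta\rho E_0+\Big(1-\frac\beta\rho\Big)E_\rho\Big].
$$
It satisfies
$$
\operatorname{Re}M_0\ge\frac{(1+\beta)|z-1|^2}{2a(1+\rho)}=\frac{|z-1|^2}{4D}.
$$
The identity $|1+MG|^2=|1-\overline MG|^2+4\operatorname{Re}M\operatorname{Re}G$, together with $\overline{M_0}G=1/z$, gives
$$
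\frac{|1+M_0G|^2}{4\operatorname{Re}M_0}\le D+\operatorname{Re}G.\tag{20}
$$
Next, let $t=\max\{0,1-1/\delta\}$ and $M_1=(1-t)\overline{E_t}/h$. Then
$$
1+M_1G=\overline{E_t}\Big[t+(1-t)\delta\,\frac{1-\beta}{z-\beta}\Big],\qquad\operatorname{Re}M_1=\frac{1-t^2}{2h}|E_t|^2.
$$
Consequently,
$$
\frac{|1+M_1G|^2}{4\operatorname{Re}M_1}\le\frac{h\,(t+(1-t)\delta)^2}{2(1-t^2)}=h\eta.\tag{21}
$$
The quotient $|1+MG|^2/(4\operatorname{Re}M)$ is convex in $M$ on $\operatorname{Re}M>0$. For $M=\sigma M_0+(1-\sigma)M_1$, inequalities (20) and (21) bound it by $\sigma(D+\nu h\eta+\operatorname{Re}G)$. Thus $D_\nu\le D+\nu h\eta$.

*Lower bound.* Let $(d,M)$ satisfy (10). By (16), $S=h\sum_jj^2m_j\ge1$. For $z=e^{\mathrm i\theta}$ and $\theta\to0$,
$$
hM=-\mathrm i\theta+\tfrac12S\theta^2+o(\theta^2),\qquad G/h=\frac1{\mathrm i\theta}+\delta-\tfrac12+O(\theta).
$$
Hence $1+MG=-\frac{\mathrm i\theta}2(2\delta-1+S)+o(\theta)$. Dividing (10) by $\theta^2$ and passing to the limit gives
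$$
d+h(\delta-\tfrac12)\ge(1+\nu)h\,\frac{(2\delta-1+S)^2}{8S}\ge(1+\nu)h\eta.
$$
The last step minimizes over $S\ge1$, with minimum at $S=\max\{1,2\delta-1\}$. Since $\eta\ge\delta-\frac12$, it follows that $d\ge\nu h\eta$. ∎

### C. Proof of Theorem 1 ii)

The following lemma is a variant of the interpolation construction in [6, Theorem 1].

**Lemma 3.** *Let $f_0$ have a Lipschitz gradient and satisfy (7) with potential $\phi$. Let $y^0,\dots,y^{N-1}$ be distinct points near which $\phi$ is continuously differentiable. Suppose that both $g=\nabla f_0(y^k)$ and $g=v^k$ satisfy*
$$
\langle\nabla\phi(y^k),g\rangle>|g|^2/L.\tag{22}
$$
*Then there is an $f$ with Lipschitz gradient that satisfies (7) with $\phi$, has the same stationary points as $f_0$, and has $\nabla f=v^k$ near each $y^k$. The difference $f-f_0$ can be made uniformly small and supported in arbitrarily small balls around these points.*

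*Proof.* Treat one pair $(y,v)$ at a time, using disjoint balls. Inequality (22) defines an open ball of vectors $g$, so it holds on the segment from $\nabla f_0(y)$ to $v$. By compactness and continuity, it persists for all points near $y$ and all $g$ near that segment.

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\epsilon>0$, let $\chi(x)=\vartheta(\epsilon\log(|x-y|/\epsilon))$, with $\chi(y)=1$. Set
$$
f=f_0+\chi\cdot(\ell-f_0),\qquad\ell(x)=f_0(y)+\langle v,x-y\rangle.
$$
The cutoff $\chi$ is smooth, equals $1$ near $y$, and vanishes for $|x-y|\ge\epsilon$. On its support, $|\nabla\chi|\le C\epsilon/|x-y|$ and $|\ell-f_0|\le C|x-y|$. Therefore, on that support,
$$
\nabla f=(1-\chi)\nabla f_0(y)+\chi v+O(\epsilon).
$$
For small $\epsilon$, both $f$ and $f_0$ satisfy (7) strictly on the ball, so neither has a stationary point there. ∎

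Now let $d=1/L<D_\nu$. For a large power of two $N$, put $\sigma_N=\max\{\sigma,1/N\}$, $\theta=2\pi/N$, and $\omega=e^{\mathrm i\theta}$.

Consider $N$-periodic triples $(v,y,w)$ in any finite dimension, where $(v,y)$ comes from a periodic trajectory of (4) and $w$ is arbitrary. With $p=y-\sigma_Nw$ and sums taken over one period, define
$$
Q_0=\sum_k\big(d|v^k|^2-\langle v^k,y^k-w^k\rangle\big),\qquad Q_j=\sum_k\langle w^k,p^k-p^{k+j}\rangle\quad(0<j<N).
$$
Steps 1 and 2 show that, for some $N$, there is a triple with
$$
Q_0<0,\qquad Q_j>0\quad(0<j<N).\tag{23}
$$
Suppose, to the contrary, that there is none.

**Step 1: a multiplier for each period.** Triples can be scaled and placed in orthogonal subspaces, so the attainable vectors $(Q_0,\dots,Q_{N-1})$ form a convex cone. Separating it from the open cone (23) gives coefficients $m_j^N\ge0$, not all zero, such that
$$
m_0^NQ_0\ge\sum_{0<j<N}m_j^NQ_j\quad\text{for all triples.}
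$$
Identify $\mathbb R^2$ with $\mathbb C$. For large $N$, $G(\omega)\ne0$. The triple $y^k=\omega^k$, $v=-y/G(\omega)$, $w=y/2$ has $Q_j>0$ for all $0<j<N$. Hence $m_0^N>0$, and it can be normalized to $1$.

Relabel the lags modulo $N$ so that $-N/2<j\le N/2$, and let $M_N=\sum_{j\ne0}m_j^N(1-z^j)$. For any $N$th root of unity $z\ne1$, test the inequality on the triples $(vz^k,\,-G(z)vz^k,\,wz^k)$ with $v,w\in\mathbb C$. This gives (11), and hence (10), at $z$, with $(M_N,\sigma_N)$ in place of $(M,\sigma)$.

**Step 2: passage to the limit.** In this step, constants are independent of $N$. The pole at $1$ and boundedness of $\operatorname{Re}G$ give $|1/G(\omega)|\le C\theta$ and $|\operatorname{Re}(1/G(\omega))|\le C\theta^2$. Dividing (10) at $\omega$ by $|G(\omega)|^2$ yields
$$
|M_N(\omega)+1/G(\omega)|^2\le C\theta^2\operatorname{Re}M_N(\omega).
$$
Thus $R_N=\operatorname{Re}M_N(\omega)/\theta^2$ satisfies $R_N\le C+C\sqrt{R_N}$ and is bounded. Since $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$,
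$$
\sum_jj^2m_j^N\le C.
$$
A subsequence of the coefficient sequences therefore converges in $\ell_1$, and the limit has a finite second moment by Fatou's lemma. Along this subsequence, $M_N$ converges uniformly to some $M\in\mathcal M$, and $\sigma_N\to\sigma$.

It follows that (10) holds at every root of unity in $\mathbb T'$ whose order is a power of two. By continuity, it holds on all of $\mathbb T'$. This contradicts $d<D_\nu$, so a triple satisfying (23) exists.

**Step 3: the potential.** Stack the shifts of this triple as $Y^k=(y^k,\dots,y^{k+N-1})$, and define $V^k$, $W^k$, and $P^k$ likewise. Then $(V,Y)$ also comes from a periodic trajectory of (4). By (23),
$$
\langle V^k,Y^k-W^k\rangle>|V^k|^2/L,\qquad\langle W^k,P^l-P^k\rangle<0\quad(l\not\equiv k\bmod N).\tag{24}
$$
Define
$$
H(p)=\max_k\langle W^k,p-P^k\rangle,\qquad\psi(x)=\min_p\Big\{H(p)+\frac{|x-p|^2}{2\sigma_N}\Big\}.
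$$
As the Moreau envelope of a convex function, $\psi$ is convex with a $(1/\sigma_N)$-Lipschitz gradient. By (24), $W^k\in\partial H(P^k)$. Since $Y^k=P^k+\sigma_NW^k$, it follows that $\nabla\psi(Y^k)=W^k$. The points $Y^0,\dots,Y^{N-1}$ are distinct, because $Y^k=Y^l$ would force $P^k=P^l$, contrary to (24).

Since $\psi\le H$ and $H$ grows at most linearly, $q-\psi$ is coercive. Adding a constant makes it nonnegative. As $\sigma_N\ge\sigma$, the result is a $\nu$-potential $\phi$, and $\nabla\phi(Y^k)=Y^k-W^k\ne0$.

**Step 4: the objective.** The function $f_0=L\phi/2$ satisfies (7), strictly at every $Y^k$. By (24) and Lemma 3, there is a coercive $f\in\mathcal P_{\nu,L}$ with Lipschitz gradient such that $\nabla f=V^k\ne0$ near $Y^k$. The periodic trajectory therefore solves the closed loop.

Perturb its initial state by $(\Delta\zeta,\Delta\xi)$. As long as the inputs are unchanged, the outputs move by $\Delta\zeta+C_0A_0^k\Delta\xi$, which is small uniformly in $k$. By induction, a sufficiently small perturbation leaves every gradient unchanged. This gives the required open set. ∎
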